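# The VC Dimension of Every Decision Tree Structure on Real-valued and Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant factor, the VC dimension of binary decision trees of any fixed structure, on any mixture of real-valued, ordinal and nominal features with any numbers of categories. The answer is the value of a short recursion on the tree. It implies the bound $O(L_T\log(d+1))$ for $L_T$ leaves and $d$ features of arbitrary types, where Leboeuf, LeBlanc and Marchand obtained $O(L_T\log(L_Td))$ for real-valued features. If some feature is real-valued, or if the tree has height at most $d/2$, the VC dimension is

$$\Theta\Big(\sum_{v}\log\Big(2+\sum_{i=1}^d\min\Big\{1,\frac{K_i-1}{h_v}\Big\}\Big)\Big),$$

where $v$ runs over the internal nodes, $h_v$ is the height of $v$, and $K_i$ is the number of values of feature $i$. The same estimates hold for the Natarajan and graph dimensions, with no dependence on the number of classes.

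## 1. Introduction

Decision trees remain a standard model for tabular data, largely because they treat measurements, grades and unordered categories within one interpretable predictor. To choose between two trees, as pruning algorithms must, one would like to know how their capacities depend on their shapes and on the features available.

Leboeuf, LeBlanc and Marchand (2022) studied this question by counting the partitions that a tree induces on a sample. They obtained recursive upper bounds for real-valued features, ordinal features, nominal features and mixtures of the three. For $\ell$ real-valued features, they deduced that a structure with $L_T$ leaves has VC dimension $O(L_T\log(L_T\ell))$. They gave no matching lower bound for general trees, and no asymptotic estimate for categorical features.

The goal of this paper is to find the order of the VC dimension throughout their setting. We attach to each structure $T$ an integer $V_T$, defined by a recursion with three kinds of moves, and we prove that

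$$\tfrac12V_T\le \operatorname{VCdim}T\le C\,V_T$$

for a universal constant $C$. Nothing is assumed about the shape of the tree, the types of the features or their numbers of categories.

One consequence is that the factor $L_T$ inside the logarithm can be removed, for all feature types at once. The main phenomenon, however, is that on categorical features the number of leaves does not determine the capacity. On $d$ binary features, a decision list with about $d/2$ nodes has VC dimension $\Theta(d)$, while a complete tree of comparable size has VC dimension $\Theta(d\log d)$. On a fixed number $\nu$ of nominal features with many categories, a complete tree has VC dimension only $\Theta(\log^\nu L_T)$. An upper bound that charges every node for its choice among all the features cannot detect these differences. We replace that count by an encoding of partitions that omits the order of most of the rules.

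Section 2 reviews earlier results and Section 3 fixes the notation. Section 4 defines the recursion. Section 5 states the main theorems and specializes them to each type of feature. The longer proofs are in the appendices.

## 2. Related Work

On $d$ binary features, Simon (1991) found the VC dimension of the trees of bounded rank, a class that mixes many structures. Mansour (1997) stated that trees with $N$ nodes have VC dimension between $\Omega(N)$ and $O(N\log d)$. Aslan, Yildiz and Alpaydin (2009) computed the dimension of small structures by exhaustive search.

Yildiz (2015) proved that stumps on binary features have VC dimension $1+\lfloor\log_2(d+1)\rfloor$. He also derived recursive lower bounds for larger trees by adding the contributions of the two subtrees. Our recursion extends his with one further move. That move is inspired by Littlestone's (1988) lower bound for sparse disjunctions, which gives each literal its own group of variables.

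For real-valued features, Gey (2018) found the VC dimension of axis-parallel cuts. Leboeuf, LeBlanc and Marchand (2020) found that of stumps and proved the bound $O(L_T\log(L_T\ell))$. Their extension to categorical features (2022) is the work closest to ours. Their bound remains in use, for instance in Soltani Moakhar et al. (2026). Jin (2023) bounded the Natarajan dimension of complete trees of height $h$ with $n$ classes by $O(h2^h\log(\ell n))$.

Our upper bound borrows several tools: heavy paths (Sleator and Tarjan, 1983), prefix codes for integers (Elias, 1975), and an exchange argument for a harmonic objective, familiar from proportional approval voting (Aziz et al., 2017). Recovering an order from cardinalities is analogous to recovering an acyclic orientation from its out-degrees (see Kahale and Schulman, 1996).

We know of no earlier result that gives matching upper and lower bounds for every structure on categorical features, even on binary ones.

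## 3. Mathematical Setting

We use the model of Leboeuf, LeBlanc and Marchand (2022). An example $\mathbf x$ has $d\ge1$ features, of which $\ell$ are real-valued, $\omega$ are ordinal and $\nu$ are nominal. An ordinal or nominal feature $i$ takes values in $\{0,\dots,K_i-1\}$, with $K_i\ge2$, and is *binary* if $K_i=2$. For a real-valued feature we set $K_i=\infty$. Labels lie in $[n]=\{1,\dots,n\}$, with $n\ge2$. Logarithms are in base 2, and implied constants are universal unless stated otherwise.

A *vertex* of a tree is either a *node*, which has two children, or a *leaf*. A node tests whether $x_i\le\theta$ if feature $i$ is real-valued or ordinal, with $\theta\in\{0,\dots,K_i-2\}$ in the ordinal case. It tests whether $x_i=c$, for some category $c$, if feature $i$ is nominal. It may send the examples that pass to either child, and sends the rest to the other child. Each leaf carries a label.

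A *tree class* $T$ consists of all decision trees with a given structure, and we also write $T$ for the structure. It has $N_T$ nodes, $L_T=N_T+1$ leaves, and subtrees $T_l$ and $T_r$. The *height* $h_v$ of a vertex is the largest number of edges on a path from $v$ down to a leaf. Two vertices are *comparable* if they are equal or one is an ancestor of the other.

**Definition 1 (Leaf partitions).** The *leaf partition* of a sample $S$ under a decision tree groups together the examples that reach the same leaf. Let $\Lambda_T(m)$ be the largest number of leaf partitions that $T$ induces on a sample of $m$ examples.

The growth function $\tau_T(m)$ is the largest number of labelings that $T$ induces on $m$ examples. The $c$-partitioning function $\pi^c_T(m)$ is the largest number of partitions into $c$ parts obtained by grouping the examples according to their predicted labels.

**Definition 2 (Dimensions).** $\operatorname{VCdim}T$ is the largest size of a sample on which $T$ realizes every labeling by two classes. The graph dimension $\operatorname{Gdim}T$ is the largest size of a sample $S$ for which there is a map $f:S\to[n]$ such that every subset of $S$ equals $\{\mathbf x\in S:t(\mathbf x)=f(\mathbf x)\}$ for some $t\in T$.

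Taking $f$ constant shows that $\operatorname{VCdim}T\le\operatorname{Gdim}T$. The Natarajan dimension (Natarajan, 1989) lies between the two.

## 4. Budgets as a Framework

A feature with $K$ values can be cut at most $K-1$ times. We treat these cuts as a resource that a tree passes down to its subtrees.

A *budget* is a vector $\mathbf k\in\{0,1,2,\dots,\infty\}^d$. The budget of the domain is $\mathbf k^*=(K_i-1)_{i\in[d]}$. For $A\subseteq[d]$, let $\mathbf 1_A$ be the indicator vector of $A$. Inequalities and minima of budgets are taken coordinatewise.

**Definition 3 (Value of a structure).** If $T$ is a leaf, set $V(T,\mathbf k)=1$. Otherwise, $V(T,\mathbf k)$ is the largest number produced by one of the following moves.

- **Skip:** $V(T',\mathbf k)$, where $T'\in\{T_l,T_r\}$.
- **Split:** $V(T_l,\mathbf k')+V(T_r,\mathbf k'')$, where $\mathbf k'$ and $\mathbf k''$ agree with $\mathbf k$ outside one coordinate $i$, and $k'_i+k''_i+1\le k_i$. If feature $i$ is nominal, we also require $\min\{k'_i,k''_i\}=0$.
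- **Peel:** $\lfloor\log(1+|A|)\rfloor+V(T',\mathbf k-\mathbf 1_A)$, where $T'\in\{T_l,T_r\}$ and $A$ is a non-empty set of features $i$ with $k_i\ge1$.

We write $V_T=V(T,\mathbf k^*)$.

A split fixes the rule at the root and uses both subtrees. A peel gives up one subtree and spends one cut from each feature in $A$. In return, the root remains free to choose among these features.

**Lemma 4 (Elementary properties of the value).**

(a) If $\tilde{\mathbf k}\ge\min\{\mathbf k,N_T\}$, then $V(T,\tilde{\mathbf k})\ge V(T,\mathbf k)$. In particular, $V$ is monotone in the budget.

(b) Replacing a subtree by the subtree of one of its children does not increase $V$.

(c) $V(T,\mathbf k)\le1+N_T\log(d+1)$.

*Proof.* All three statements follow by induction on $T$.

For (a), a skip or a peel that is available for $\mathbf k$ is available for $\tilde{\mathbf k}$, and $\tilde{\mathbf k}-\mathbf 1_A\ge\min\{\mathbf k-\mathbf 1_A,N_T-1\}$. In a split, replace $k_i'$ and $k''_i$ by $\min\{k'_i,N_{T_l}\}$ and $\min\{k''_i,N_{T_r}\}$. Their sum plus one is at most $\min\{k_i,N_T\}\le\tilde k_i$.

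For (b), a replacement at the root is a skip, and every move is monotone in the values of the subtrees.

For (c), a peel adds at most $\log(d+1)$. A split yields at most $2+(N_T-1)\log(d+1)$, and $\log(d+1)\ge1$. ∎

## 5. Analysis of General Decision Trees

Throughout this section, $T$ has at least one node.

### 5.1 The Class of Decision Trees on a Mixture of Feature Types

The first theorem shows that the value controls the number of partitions.

**Theorem 5 (Upper bound on the partitioning functions).** Let $M=\min\{L_T,V_T\}$. Every leaf partition induced by $T$ has at most $M$ parts, and

$$\log\Lambda_T(m)\le C_0\Big(V_T+M\log\Big(1+\frac mM\Big)\Big)$$

for a universal constant $C_0$. Moreover, $\pi^c_T(m)\le c^M\Lambda_T(m)$ and $\tau_T(m)\le n^M\Lambda_T(m)$.

The proof is in Appendix B. It leads to our main result.

**Theorem 6 (VC dimension of decision trees on any mixture of features).** There is a universal constant $C$ such that, for every structure, every choice of feature types and numbers of categories, and every number of classes,

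$$\tfrac12V_T\le\operatorname{VCdim}T\le\operatorname{Gdim}T\le C\,V_T.$$

In particular, these dimensions are $O(L_T\log(d+1))$.

*Proof.* The lower bound is proved in Appendix A. For the upper bound, let $S$ and $f$ be as in Definition 2, with $|S|=m$. We use the fact that $z\mapsto z\log(1+m/z)$ is increasing.

Fix a leaf partition whose parts have sizes $m_1,\dots,m_p$, where $p\le V_T$. As the label of the $a$-th part varies, the subset of this part on which the tree agrees with $f$ takes at most $1+m_a$ values. The partition therefore accounts for at most

$$\prod_a(1+m_a)\le(1+m/p)^p\le(1+m/V_T)^{V_T}$$

subsets of $S$. All $2^m$ subsets occur, so Theorem 5 gives

$$\frac m{V_T}\le C_0+(C_0+1)\log\Big(1+\frac m{V_T}\Big).$$

Hence $m/V_T$ is bounded by a constant. The last assertion follows from Lemma 4(c). ∎

The recursion can be solved whenever the domain leaves the tree enough room to branch. Define the *effective number of features at height $h$* by

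$$\rho(h)=\sum_{i=1}^d\min\Big\{1,\frac{K_i-1}h\Big\}.$$

**Corollary 7 (Closed form of the VC dimension).** Suppose that at least one of the following holds:

1. some feature is real-valued, or is ordinal with at least $L_T$ categories;
2. the height of $T$ is at most $d/2$.

Then, with the sum running over the nodes of $T$,

$$\operatorname{VCdim}T=\Theta\Big(\sum_v\log\big(2+\rho(h_v)\big)\Big).$$

The proof is in Appendix C. A feature with $K$ categories thus counts as much as a real-valued feature at the nodes of height less than $K$, and proportionally less at higher nodes.

### 5.2 The Class of Decision Trees on Real-valued Features

If all features are real-valued, then $\rho(h)=\ell$, and every structure has VC dimension $\Theta(L_T\log(\ell+1))$. The same holds for the Natarajan dimension, which removes both the factor $h$ and the dependence on $n$ from the bound of Jin (2023).

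As soon as one feature of a mixture is real-valued, Theorem 5 also gives the right order for large samples.

**Corollary 8 (Order of the growth function).** If $\ell\ge1$ and $m\ge V_T$, then

$$\log\tau_T(m)=\Theta\Big(V_T+L_T\log\frac{nm}{L_T}\Big).$$

*Proof.* Splitting on a real-valued feature at every node gives $V_T\ge L_T$, so the upper bound follows from Theorem 5. Theorem 6 gives $\log\tau_T(m)\ge V_T/2$.

On $m$ examples with distinct values of the real-valued feature, $T$ realizes every labeling with exactly $N_T$ changes of label along that feature. Hence

$$\tau_T(m)\ge\binom{m-1}{N_T}(n-1)^{N_T}\ge\Big(\frac{nm}{4L_T}\Big)^{N_T}.$$

Since $L_T\le2N_T$, this gives $L_T\log(nm/L_T)\le2\log\tau_T(m)+4V_T\le10\log\tau_T(m)$. ∎

### 5.3 The Class of Decision Trees on Binary Features

On binary features, a budget matters only through its number of non-zero entries. Dynamic programming therefore computes $V_T$ in $O(L_Td^2)$ operations for any structure. Substituting $\rho(h)=d/h$ in Corollary 7 gives the following formula.

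**Corollary 9 (VC dimension on binary features).** If all features are binary and $T$ has height at most $d/2$, then

$$\operatorname{VCdim}T=\Theta\Big(\sum_v\log\frac d{h_v}\Big).$$

A decision list with $N\le d/2$ nodes has heights $1,\dots,N$, so its VC dimension is $\Theta(N\log(d/N))$. In a complete tree with $N$ nodes and height at most $d/2$, most nodes have height 1, so its VC dimension is $\Theta(N\log d)$. Both ends of the range stated by Mansour (1997) are therefore attained, by structures of comparable size.

### 5.4 The Class of Decision Trees on Nominal Features

A nominal feature is constant on one side of each rule that uses it. Nominal features can therefore run out even when they have many categories. Theorem 6 covers this situation as well.

**Corollary 10 (Complete trees on nominal features).** Suppose that all $d=\nu$ features are nominal and have more than $h$ categories. The complete tree of height $h$ has VC dimension

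$$\Theta\Big(\sum_{j=0}^{\nu}\binom{h-1}j\log(2+\nu-j)\Big).$$

For fixed $\nu$, this is of order $\log^\nu L_T$.

*Proof.* Let $F(h,\nu)$ be the value of this tree for a budget with $\nu$ entries at least $h$ and all other entries zero. It is well defined by Lemma 4(a). We have $F(h,0)=1$ and $F(1,\nu)=1+\lfloor\log(1+\nu)\rfloor$.

For $h\ge2$ and $\nu\ge1$, the best split gives $F(h-1,\nu)+F(h-1,\nu-1)$. No skip or peel does better, because

$$F(h-1,\nu-1)\ge F(1,\nu-1)\ge\lfloor\log(1+\nu)\rfloor.$$

Pascal's rule now gives $F(h,\nu)=\sum_{j=0}^\nu\binom{h-1}jF(1,\nu-j)$, and Theorem 6 applies. ∎

## 6. Conclusion

The recursion of Definition 3 gives the VC, Natarajan and graph dimensions of every binary decision tree class, on every mixture of the three feature types, within a universal constant factor. On categorical features, the resulting measure of complexity depends on the shape of the tree as well as on its size.

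We have not optimized the constant, and the one produced by our proof is large. The recursive bounds of Leboeuf, LeBlanc and Marchand can therefore still be numerically smaller, notably on small trees. It remains open whether $V_T$ can be approximated in polynomial time for arbitrary numbers of categories when Corollary 7 does not apply.

## Appendix A. Proof of the lower bound on the VC dimension

For a finite budget $\mathbf k$, let $T^\circ(\mathbf k)$ be the following auxiliary class with structure $T$, on the grid $\prod_i\{0,\dots,k_i\}$. A node may test $x_i=c$ if feature $i$ is nominal, and $x_i\ge c$ otherwise, where $1\le c\le k_i$. A node may also use a *constant rule*, which sends every example to one chosen child.

We show by induction that $T^\circ(\mathbf k)$ shatters $V(T,\mathbf k)$ examples. A leaf shatters one example. Otherwise, consider an optimal move.

**Skip.** Use a constant rule at the root.

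**Split.** Take samples $S'$ and $S''$ shattered by $T_l^\circ(\mathbf k')$ and $T_r^\circ(\mathbf k'')$. If feature $i$ is nominal, assume by symmetry that $k''_i=0$, so that the right subtree never tests it. Add $k'_i+1$ to the $i$-th coordinate of every example of $S''$, and to every threshold on feature $i$ in the right subtree. The rule on feature $i$ with $c=k'_i+1$ separates the two samples, so their union is shattered.

**Peel.** Take a sample $S'$ shattered by $T'^\circ(\mathbf k-\mathbf 1_A)$, and let $r=\lfloor\log(1+|A|)\rfloor$. Choose sets $Q_i\subseteq[r]$, for $i\in A$, among which every non-empty subset of $[r]$ appears. Define new examples $\mathbf z^1,\dots,\mathbf z^r$ by

$$z_i^b=\begin{cases}k_i&\text{if }i\in A\text{ and }b\in Q_i,\\ k_i-1&\text{if }i\in A,\ b\notin Q_i\text{ and feature }i\text{ is not nominal},\\0&\text{otherwise.}\end{cases}$$

No rule of $T'^\circ(\mathbf k-\mathbf 1_A)$ distinguishes two of these examples.

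Given a binary labeling of $S'\cup\{\mathbf z^1,\dots,\mathbf z^r\}$, choose a tree in $T'^\circ(\mathbf k-\mathbf 1_A)$ that is correct on $S'$. It gives a common label $y$ to all the $\mathbf z^b$. Let $Q$ be the set of indices $b$ for which $y$ is wrong.

If $Q\ne\varnothing$, pick $i\in A$ with $Q_i=Q$. The rule on feature $i$ with $c=k_i$ selects exactly the $\mathbf z^b$ with $b\in Q$. Place it at the root, send the selected examples to the unused subtree, and give all the leaves of that subtree the other label. If $Q=\varnothing$, use any $i\in A$ and the label $y$. This completes the induction.

Now take $\mathbf k=\min\{\mathbf k^*,N_T\}$. The grid lies in the domain, and $V(T,\mathbf k)=V_T$ by Lemma 4(a). On the grid, every non-constant rule above agrees with a rule allowed in $T$.

It remains to remove the constant rules. Working from the top down, a constant rule below the root can be simulated by repeating the parent's test with a suitable orientation. The root uses a constant rule only if the first move is a skip. In that case, fix any allowed rule at the root. One of its sides contains at least half of the shattered sample, and we send that side to $T'$. Hence $\operatorname{VCdim}T\ge V_T/2$. ∎

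## Appendix B. Proof of the bound on the partitioning functions

Fix a sample $S$ of $m$ examples and write $V=V_T$. We describe each leaf partition by a short message, from which a decoder who knows only $S$ can rebuild it. For most nodes, the message names a rule and says how many examples the rule cuts off, but not where the node sits in the tree. The decoder applies the rule as soon as the count matches. The main task is to show that the rules can be named from short lists.

### B.1 Classification of the nodes

Take a tree in $T$. Whenever a node sends all the examples of $S$ that reach it to one child, replace its subtree by that of the child. The resulting tree $t$ has the same leaf partition, and each of its leaves is reached. By Lemma 4(b), $V(t,\mathbf k^*)\le V$.

Let $N$ be the number of nodes of $t$. Only one partition has $N=0$, so assume $N\ge1$. For a vertex $v$, let $t_v$ be its subtree, $N_v$ the number of nodes of $t_v$, and $S_v$ the set of examples that reach $v$. Let $d_v$ be the number of features that are not constant on $S_v$.

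Name the children of each node $w$ as $w^-$ and $w^+$, with $N_{w^-}\le N_{w^+}$. Joining $w$ to $w^+$, whenever $w^+$ is a node, divides the nodes into *heavy paths*. The *top* of such a path is either the root or a node of the form $w^-$, and its last node has height 1.

We call a node $w$:

- *simple* if $w^-$ is a leaf;
- *loose* if it is not simple, it tests $x_i=c$ for a nominal feature, it sends the examples with $x_i=c$ to $w^-$, and $N_{w^-}\le\sqrt{N_w}/d_w^2$;
- *firm* otherwise.

Deleting the edge from $w$ to $w^-$, for every loose $w$, divides $t$ into *components*. Each heavy path lies within one component.

**Lemma 11.**

(a) $N+1\le\min\{m,L_T,V\}$.

(b) The sum of $\sqrt{N_v}$ over the tops $v$ of the heavy paths is at most $5N$.

(c) The sum of $\log(1+d_w)$ over the nodes $w$ that are not simple is at most $2V$.

*Proof.* The points of the domain that reach a vertex $v$ form a product set. Let $k_i(v)$ be the size of its $i$-th factor minus one, with $k_i(v)=\infty$ for real-valued features. Each rule of $t$ cuts one factor into two non-empty pieces, one of which is a singleton if the feature is nominal. Passing from $\mathbf k(w)$ to the budgets of the two children is therefore a split. Splitting at every node gives $V\ge N+1$. The other two bounds in (a) are clear.

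For (b), a top that lies strictly below another top has less than half as many nodes. The tops with $2^s\le N_v<2^{s+1}$ thus have disjoint subtrees, and there are at most $N2^{-s}$ of them. The sum is at most $\sum_{s\ge0}N2^{-s}2^{(s+1)/2}<5N$.

For (c), let $D_v\ge d_v$ be the number of non-zero entries of $\mathbf k(v)$. Peel all available features at each node $z$ of height 1, and split elsewhere. This gives $V\ge\sum_z\log(1+D_z)$.

If $w$ is not simple, let the heavy path with top $w^-$ have $p$ nodes and end at $z$. The quantity $D$ drops by at most one along an edge, so $d_w\le D_z+p$. Hence $\log(1+d_w)\le\log(1+D_z)+p$. Distinct nodes $w$ give distinct paths, so the total is at most $V+N$. ∎

Part (a) proves that a leaf partition has at most $M$ parts. Labeling these parts gives the last sentence of Theorem 5. It remains to bound $\Lambda_T(m)$.

### B.2 Items and allocations

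For a non-empty set $X\subseteq S$, an *item* of $X$ is a pair $(i,c)$ such that $c$ is a value of feature $i$ on $X$, but not the smallest one. Let $I(X)$ be the set of items of $X$, and let $I_i(X)$ be the set of those with feature $i$.

If $X'\subseteq X$, then $I(X')\subseteq I(X)$. If a node $w$ tests feature $i$, its children receive disjoint sets of values of that feature. So $I_i(S_w)$ is the disjoint union of $I_i(S_{w^-})$, $I_i(S_{w^+})$ and one further item. We say that $w$ *consumes* this item.

Loose nodes also set items aside for their small subtrees. Consider a heavy path with top $v$. The sets $I_i(S_w)$ along the path are nested, so we can order $I_i(S_v)$ so that each of them is an initial segment. For every $i$, a loose node $w$ of the path *reserves* the first

$$\min\{|I_i(S_{w^-})|,\,N_{w^-}\}$$

items in this order. These items belong to $I_i(S_w)$.

To count the items reserved along this path, order the features so that, for each $w$ on the path, the $d_w$ features that are not constant on $S_w$ come first. If $w$ reserves an item of the $r$-th feature, then $d_w\ge r$, so $w$ reserves at most $\sqrt{N_v}/r^2$ items of that feature. Reserved sets are initial segments, so at most $2\sqrt{N_v}$ distinct items are reserved along the path. By Lemma 11(b),

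$$\#\{(\gamma,P):\text{the item }\gamma\text{ is reserved on the heavy path }P\}\le10N.\tag{1}$$

A firm or loose node *locks* the items that it consumes or reserves. Simple nodes lock nothing. An item is *available* at a simple node $u$ if it belongs to $I(S_u)$ and no descendant of $u$ in the same component locks it.

An *allocation* gives each simple node $u$ a set $A_u$ of available items, at most one per feature, so that distinct comparable nodes in the same component receive disjoint sets.

**Lemma 12.** Every allocation satisfies $\sum_u\lfloor\log(1+|A_u|)\rfloor\le V$.

*Proof.* For a vertex $v$, let $G(v)$ be this sum restricted to the simple nodes of $t_v$. Let $J(v)$ be the set of items allocated to, or locked by, the nodes of $t_v$ that lie in the component of $v$. Then $J(v)\subseteq I(S_v)$. Let $\eta_i(v)$ count the items of $J(v)$ with feature $i$. We prove by induction that

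$$V(t_v,\boldsymbol\eta(v))\ge G(v),$$

using Lemma 4(a) throughout. The claim is clear at a leaf.

If $v$ is simple, then $J(v)$ is the disjoint union of $J(v^+)$ and $A_v$. Peel the features of $A_v$, or skip if $A_v$ is empty, and continue in $t_{v^+}$.

Suppose that $v$ is firm and tests feature $i$. Then $J(v)$ contains $J(v^-)$, $J(v^+)$ and the item consumed by $v$. Hence $\boldsymbol\eta(v)$ dominates the vectors of both children, and $\eta_i(v)\ge\eta_i(v^-)+\eta_i(v^+)+1$. If feature $i$ is nominal, it is constant on one child, where $\eta_i=0$. A split on feature $i$ proves the claim.

Suppose that $v$ is loose and tests feature $i$. Then $J(v)$ contains $J(v^+)$ and the consumed item, so $\boldsymbol\eta(v)\ge\boldsymbol\eta(v^+)$ and $\eta_i(v)\ge\eta_i(v^+)+1$. We also have $\eta_i(v^-)=0$. For every other feature $i'$, the reserved items give

$$\eta_{i'}(v)\ge\min\{\eta_{i'}(v^-),N_{v^-}\}.$$

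Split on feature $i$, giving $0$ to $v^-$ and $\eta_i(v^+)$ to $v^+$. By Lemma 4(a), the two subtrees have values at least $G(v^-)$ and $G(v^+)$.

At the root, $\eta_i\le|I_i(S)|\le k_i^*$ for every $i$, which proves the lemma. ∎

From now on, fix an allocation that maximizes $\sum_uH(|A_u|)$, where $H(a)=1+\frac12+\dots+\frac1a$ and $H(0)=0$. Set $a_w=|A_w|$ if $w$ is simple, and $a_w=d_w$ if $w$ is loose. The *level* of a simple or loose node is

$$j(w)=1+\lfloor\log(1+a_w)\rfloor,$$

so that $1+a_w<2^{j(w)}$. Lemmas 11 and 12 give

$$\sum_wj(w)\le N+V+2V\le4V.\tag{2}$$

Finally, the *price* of an item $\gamma$ is $p(\gamma)=\sum_{u:\gamma\in A_u}1/a_u$. The prices add up to at most $N$.

### B.3 A canonical splitting process

We now rebuild the leaf partition in an order that the decoder will be able to follow. The process starts from $S$ and repeatedly splits a set, called a *block*, into two non-empty blocks. Every block will be a union of parts of the leaf partition, and is *terminal* if it is a single part. Blocks are processed depth first. After a split, we begin with the half that contains the earliest example, for a fixed order on $S$.

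For a non-terminal block $X$, let $u(X)$ be the lowest node $u$ with $X\subseteq S_u$. If $u(X)$ is simple or loose and has level $j$, we call $X$ a *$j$-block*.

A *test* of $X$ consists of an item $(i,c)\in I(X)$ and a relation $\bowtie\ \in\{<,\ge,=,\ne\}$, whatever the type of feature $i$. Its set is $E=\{\mathbf x\in S:x_i\bowtie c\}$. Both $X\cap E$ and $X\setminus E$ are non-empty. We fix a total order on tests that depends only on $S$.

A test of $X$ is *$j$-ready* if some simple or loose node $w$ of level $j$ satisfies

$$X\cap E\subseteq S_{w^-}\subseteq E.\tag{3}$$

In that case $X\cap E=X\cap S_{w^-}$.

A non-terminal block $X$ is split as follows.

- If $u(X)$ is firm, set $w=u(X)$.
- If $X$ is a $j$-block, *use* its first $j$-ready test, and take $w$ as in (3).

In both cases, we split $X$ into $X\cap S_{w^-}$ and $X\setminus S_{w^-}$, and we say that $w$ *fires*.

**Lemma 13.**

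(a) Every $j$-block has a $j$-ready test.

(b) The process ends at the leaf partition after $N$ steps, and every node fires exactly once.

(c) If $X$ and $X'$ are disjoint non-terminal blocks, then $u(X)$ and $u(X')$ are incomparable or lie in different components.

*Proof.* For (a), let $u=u(X)$ test feature $i$. Both $X\cap S_{u^-}$ and $X\cap S_{u^+}$ are non-empty. Let $c$ be the larger of the two minima of feature $i$ on these sets, so that $(i,c)\in I(X)$.

If the rule of $u$ is a threshold, or tests the smallest category present in $X$, then the two sets are cut out of $X$ by $x_i<c$ and $x_i\ge c$. Otherwise, they are cut out by $x_i=c$ and $x_i\ne c$. So some test on feature $i$ satisfies $X\cap E=X\cap S_{u^-}$. If $u$ is simple, then $S_{u^-}\subseteq X$. If $u$ is loose, then feature $i$ is constant on $S_{u^-}$. In both cases $S_{u^-}\subseteq E$, so (3) holds with $w=u$.

For (b), delete the edge from $w$ to $w^-$ whenever $w$ fires. We claim that the current blocks are the sets of examples held by the leaves of the connected pieces of the tree. Indeed, a block that meets both $S_{w^-}$ and its complement has a piece that contains this edge. The edge has therefore not been deleted before, and deleting it performs the required split. So no node fires twice. Exactly $N$ splits are needed to reach $N+1$ parts.

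For (c), consider the step that separates $X$ from $X'$, in which a node $w$ fires on a block $Z$. Say that $X\subseteq S_{w^-}$ and $X'\cap S_{w^-}=\varnothing$. Since $X$ is not terminal, $w$ is not simple. If $w$ is firm, then $w=u(Z)$, so $X'\subseteq S_{w^+}$ and the two nodes are incomparable. If $w$ is loose, then $u(X)$ lies in $t_{w^-}$ and $u(X')$ does not, so their components differ. ∎

### B.4 Counting the candidate rules

For a level $j$ and an item $\gamma$, let $\mathcal F_{j,\gamma}$ be the family of $j$-blocks $X$ with $\gamma\in I(X)$. List its members in the order in which they are processed. Cut the list before each member that is not contained in its predecessor. The resulting decreasing chains are the *runs* of $\gamma$ at level $j$.

A run will serve as a single candidate in the decoder's list, however many blocks it contains.

**Lemma 14.** At level $j$, the total number of runs of all items is at most $9\cdot2^jm$.

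*Proof.* In depth-first order, the blocks contained in $X$ come immediately after $X$. The last block of a run is therefore minimal in $\mathcal F_{j,\gamma}$ for inclusion. It suffices to count the pairs $(\gamma,X)$ such that $X$ is minimal in $\mathcal F_{j,\gamma}$.

For a fixed $\gamma$, these blocks are pairwise disjoint, so Lemma 13(c) applies to them. Write $\gamma=(i,c)$ and $u=u(X)$. There are three cases.

*Case 1: $u$ is loose, or $A_u$ contains an item of feature $i$.* For a given $X$, at most $a_u<2^j$ features $i$ are possible. Let $X_1,\dots,X_q$ be the maximal $j$-blocks strictly contained in $X$. Let $s$ be the number of examples of $X$ that lie in none of them.

By minimality, $\gamma\notin I(X_b)$ for every $b$. So $c$ is either the smallest value of feature $i$ on some $X_b$, or its value on one of the $s$ remaining examples. This leaves at most $2^j(q+s)$ items for $X$. Over all $j$-blocks, the numbers $q$ add up to at most $N$, and the numbers $s$ to at most $m$. This case contributes at most $2^j(N+m)$ pairs.

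*Case 2: $u$ is simple and $\gamma$ is not available at $u$.* Choose a descendant $w$ of $u$, in the same component, that locks $\gamma$. Fix $\gamma$. By Lemma 13(c), the nodes $w$ chosen for different blocks are incomparable or lie in different components, so they lie on different heavy paths. Each node consumes one item. Together with (1), this shows that the case contributes at most $11N$ pairs.

*Case 3: $u$ is simple, $\gamma$ is available at $u$, and $A_u$ contains no item of feature $i$.* Fix $\gamma$, and let $U$ be the set of nodes $u(X)$ that arise in this case. By Lemma 13(c), different blocks give different nodes, and no two of these nodes are comparable within a component.

Take $\gamma$ away from all the nodes that hold it, and give it to the nodes of $U$. The result is again an allocation. Its objective has lost $p(\gamma)$ and gained

$$\sum_{u\in U}\frac1{1+a_u}\ge2^{-j}|U|.$$

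By optimality, $|U|\le2^jp(\gamma)$. Summing over $\gamma$, this case contributes at most $2^jN$ pairs.

Since $N<m$ and $j\ge1$, the total is at most $(3\cdot2^j+11)m\le9\cdot2^jm$. ∎

### B.5 The code

Number the runs of level $j$ in the order in which they start, breaking ties by a fixed order on items. A test of a $j$-block $X$ is specified by the run of its item that contains $X$, together with one of four relations. This gives the test an integer *tag* between $1$ and $36\cdot2^jm$.

After a test with item $\gamma$ is used on $X$, the item $\gamma$ belongs to neither half. Thus $X$ is the last block of its run, and the tags used at level $j$ are distinct.

**The message.** A header gives the number of levels. For each level, it gives the number of used tags and lists these tags in increasing order by their successive *gaps*, starting from $0$. With each tag, it records the *size* $|X\cap E|$ on the block $X$ where the test is used.

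The body goes through the blocks in the order in which they are processed. For each block $X$, it states whether $X$ is terminal, is a $j$-block (and for which $j$), or has a firm node $w=u(X)$. In the last case, it gives the rank of the tested feature among those that are not constant on $X$. This rank is at most $d_w$. It then gives a *position* $r$:

- For a threshold rule, $r=|X\cap S_{w^-}|$, and one further bit says whether $w^-$ receives the low or the high values.
- For a nominal rule, $r$ is the rank of the tested category among the categories present in $X$.

**Decoding.** The decoder replays the process. At a firm node, the body determines the split. At a $j$-block $X$, the decoder knows all the earlier blocks and their levels, so it can compute the tags of the tests of $X$. It picks the first test whose tag is listed at level $j$ and whose recorded size equals $|X\cap E|$.

The test used by the process meets these conditions. Conversely, suppose that a test meets them. It is then used on the last block $X'\subseteq X$ of the same run, and $|X'\cap E|=|X\cap E|$. Hence $X'\cap E=X\cap E$. Condition (3) holds for $X'$, so it holds for $X$, and the test is $j$-ready for $X$. Since the process uses the first $j$-ready test, the decoder makes the same choice. The message therefore determines the leaf partition.

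**Length of the message.** We write each positive integer $r$ in the prefix code of Elias (1975), which takes at most $1+2\log r$ bits. Counts that may vanish are first increased by one. By (2) and Lemma 11, everything other than the gaps, sizes and positions takes $O(V)$ bits.

There are at most $2N$ gaps, sizes and positions. We give each such integer $r$ a weight $g$.

A gap at level $j$ has weight $g=4^j$. The gaps of that level add up to at most $36\cdot2^jm$, and there is one for each node of level $j$. Over all gaps, we thus have $\sum r/g\le36m$ and, by (2), $\sum\log g\le8V$.

A size or a position belongs to the node $w$ that fires, and we associate it with a child $v$ of $w$. If $w$ is firm and nominal, let $v$ be the child that receives the examples with $x_i\ne c$. Otherwise, let $v=w^-$. In every case,

$$r\le|S_v|+1\le2|S_v|\qquad\text{and}\qquad N_v\le N_{w^-}^2d_w^4.$$

The second inequality is immediate if $v=w^-$. If $v=w^+$, it holds because $w$ is not loose.

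Give this integer the weight $g=(1+N_v)^2$. Then $g=1$ if $w$ is simple, and otherwise

$$\log g\le4\log(1+N_{w^-})+8\log(1+d_w).$$

Parts (b) and (c) of Lemma 11 give $\sum\log g=O(V)$. Distinct vertices with the same value of $N_v$ are incomparable, so their sets $S_v$ are disjoint. Hence $\sum r/g\le2m\sum_{s\ge1}s^{-2}\le4m$.

Finally, the inequality $\log z\le z$ gives

$$\log r\le\log g+\log\frac mN+\frac Nm\cdot\frac rg.$$

Summing over the gaps, sizes and positions shows that the message has $O(V+N\log(m/N))$ bits. Since $N\le M$, we have $N\log(m/N)\le M\log(1+m/M)$. There are fewer than $2^{b+1}$ messages with at most $b$ bits, and Theorem 5 follows. ∎

## Appendix C. Proof of the closed form

Let $\Sigma=\sum_v\log(2+\rho(h_v))$. By Theorem 6, it suffices to prove that $\Sigma/16\le V_T\le3\Sigma$.

**Upper bound.** Unroll the recursion along optimal moves. Let $A_v$ be the set peeled at $v$, with $A_v=\varnothing$ if there is no peel at $v$. Then

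$$V_T\le L_T+\sum_v\log(1+|A_v|).$$

Along any downward path, feature $i$ belongs to at most $k_i^*$ of the sets $A_v$.

Join each node of height $h\ge2$ to one child of height $h-1$. This divides the nodes into paths, and a path $P$ with $p$ nodes has heights $p,\dots,1$. On such a path, $\sum_{v\in P}|A_v|\le\sum_i\min\{k^*_i,p\}=p\rho(p)$. By concavity of the logarithm, and since $\rho$ is non-increasing,

$$\sum_{v\in P}\log(1+|A_v|)\le p\log(1+\rho(p))\le\sum_{v\in P}\log(2+\rho(h_v)).$$

As $L_T\le2N_T\le2\Sigma$, we obtain $V_T\le3\Sigma$.

**Lower bound.** Let $\bar h$ be the height of $T$. We first set some features aside for splits.

- Under the first hypothesis of Corollary 7, set aside the feature that it provides. A split on this feature can give each subtree a budget equal to its number of nodes.
- Under the second hypothesis, set aside $\bar h$ features with the smallest budgets. A node of height $h$ splits on the $h$-th of them and leaves budget $0$ on both sides.

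In both cases we can split at every node, so $V_T\ge L_T$.

Let $\rho'$ be defined like $\rho$, using only the remaining features. Then $\rho\le2\rho'+1$. Set $a_h=\lfloor\frac12\sqrt{\rho'(h)}\rfloor$, which is non-increasing in $h$.

We use the following form of the theorem of Gale (1957) and Ryser (1957). Given integers $a_1\ge\dots\ge a_{\bar h}\ge0$, there are sets $B_1,\dots,B_{\bar h}$ with $|B_h|=a_h$, such that each element $i$ lies in at most $k_i^*$ of them, if and only if

$$\sum_{h\le p}a_h\le\sum_i\min\{k^*_i,p\}\qquad\text{for every }p\le\bar h.$$

We apply it to the remaining features, for which the right-hand side is $p\rho'(p)$. This quantity is non-decreasing in $p$, so $\rho'(h)\le p\rho'(p)/h$ for $h\le p$. If $a_p\ge1$, then $\rho'(p)\ge4$ and

$$\sum_{h\le p}a_h\le\tfrac12\sqrt{p\rho'(p)}\sum_{h\le p}h^{-1/2}\le p\sqrt{\rho'(p)}\le p\rho'(p).$$

If $a_p=0$, the condition for $p$ follows from the condition for $p-1$. The sets $B_h$ therefore exist.

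Let $U$ be the set of nodes that have a leaf as a child. Split at every node outside $U$. At a node $v\in U$, give up a leaf child and peel $B_{h_v}$, or skip if this set is empty. Heights are distinct along a path, so no budget is exceeded. Hence

$$V_T\ge\sum_{v\in U}\lfloor\log(1+a_{h_v})\rfloor.$$

There are fewer nodes outside $U$ than nodes of height 1, and the latter have the largest terms in $\Sigma$. The nodes of $U$ therefore carry at least half of $\Sigma$. Since $2+\rho(h)\le11(1+a_h)^2$, we conclude that

$$\Sigma\le2\sum_{v\in U}\big(6+2\lfloor\log(1+a_{h_v})\rfloor\big)\le12L_T+4V_T\le16V_T.\qquad∎$$

## References

O. Aslan, O. T. Yildiz and E. Alpaydin. Calculating the VC-dimension of decision trees. *International Symposium on Computer and Information Sciences*, 2009.

H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 48, 2017.

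P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21, 1975.

D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1957.

S. Gey. Vapnik–Chervonenkis dimension of axis-parallel cuts. *Communications in Statistics – Theory and Methods*, 47, 2018.

Y. Jin. Upper bounds on the Natarajan dimensions of some function classes. *IEEE International Symposium on Information Theory*, 2023. arXiv:2209.07015.

N. Kahale and L. J. Schulman. Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph. *Combinatorica*, 16, 1996.

J.-S. Leboeuf, F. LeBlanc and M. Marchand. Decision trees as partitioning machines to characterize their generalization properties. *NeurIPS*, 2020.

J.-S. Leboeuf, F. LeBlanc and M. Marchand. Generalization properties of decision trees on real-valued and categorical features. arXiv:2210.10781, 2022.

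N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Y. Mansour. Pessimistic decision tree pruning based on tree size. *ICML*, 1997.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9, 1957.

H. U. Simon. The Vapnik–Chervonenkis dimension of decision trees with bounded rank. *Information Processing Letters*, 39, 1991.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

A. Soltani Moakhar, T. Laoaron, F. Ghahremani, K. Banihashem and M. Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.

O. T. Yildiz. VC-dimension of univariate decision trees. *IEEE Transactions on Neural Networks and Learning Systems*, 26, 2015.
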